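# The Number and the Distortion of Transformations Needed for Duality in Nonconcave Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Lagrangian dual after increasing transformations are applied separately to the objective and to each of $m$ constraints. The efficient values are normalized to lie in $[0,1]$, and an error $\varepsilon$ is allowed in the objective and in the constraints. The distortion $\kappa$ of a transformation is the ratio of its largest to its smallest slope.

If one transformation is selected for each right-hand side, then $O(\varepsilon^{-(m-1)})$ transformations of distortion $O(\varepsilon^{-3})$ always suffice. For each $m\ge2$ we construct one $C^\infty$ program which needs $\varepsilon^{-(m-1)+o(1)}$ transformations whenever $\log\kappa\le\varepsilon^{-o(1)}$.

If a single transformation must serve all right-hand sides and $m\ge 2$, the worst asymptotic value of $\varepsilon\log\kappa$ is $\log(m+1)$ over $C^k$ programs, for every finite $k$ and with the number of variables unrestricted. Over $C^\infty$ programs its supremum is $\log m$. All lower bounds allow the transformations to be designed for the program.

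AMS (MOS) Subject Classification: 90C26, 90C29, 90C46

Key Words: Duality Gap, Transformation, Distortion, Lower Bound

## SIGNIFICANCE AND EXPLANATION

Taking large powers of the data can remove a duality gap, but it produces numbers of very different sizes. One may try to avoid this by a better change of scale, or by keeping a list of mild changes of scale and picking one for each level of the resources. We find how much the first device can save and how long the list must be.

## 1. Introduction

Our subject is the family of programs

$$\text{(P)}\qquad \text{maximize }\{f(x)\text{ subject to }g(x)\ge b\}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are $C^2$ and $b$ varies. Fujiwara [3] applied Scarf's transformation $y\mapsto1-y^{-q}$ [15] to $f$ and to each $g_i$. Under nondegeneracy, uniqueness and compactness assumptions at a given $b$, he proved that the Lagrangian dual has no gap for large $q$. Power transformations were developed further by Li [9], [10], and the exponent was estimated by Goh and Yang [5]. Neussel and Stein [12] showed, under mild assumptions, that a transformation of the image space which preserves efficiency must act coordinatewise. In [13] they studied transformations which create supported points.

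The closest quantitative results concern a scalarization fixed in advance. Büsing et al. [2] bounded the exponent needed to reach every efficient integer point. Helfrich et al. [8] determined the worst approximation factor of weighted norms. We know of no published lower bound which allows arbitrary transformations chosen after the program is known.

The slopes of Scarf's transformation differ by a factor exponential in $q$. There are two natural ways to improve Fujiwara's theorem in this respect, and we determine the limit of each.

The first is to let the transformation depend on $b$, as exact penalties [17] and augmented Lagrangians [14] do. These use all $m$ components of $b$, which amounts to about $\varepsilon^{-m}$ transformations at accuracy $\varepsilon$. One component can be dispensed with (Theorem 4.1). Our main result is that no more can be saved in the exponent, even for one fixed $C^\infty$ program and even with distortion $\exp(\varepsilon^{-o(1)})$ (Theorem 5.1).

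The second is to keep one transformation and adapt it to the program. With distortion $\kappa$, Scarf's transformation leaves an error of at most $\log(m+1)/\log\kappa$. For $m\ge2$ this is asymptotically optimal in the $C^2$ class of [3] (Theorem 7.1). For $C^\infty$ programs another transformation replaces $\log(m+1)$ by $\log m$, and this constant is sharp (Theorem 8.1).

These bounds concern conditioning, not running time. We do not determine the exact number of transformations when $\log\kappa$ is a fixed power of $1/\varepsilon$; Remark 5.7 gives a lower bound in that range.

## 2. Definitions and Notation

Put $d:=m+1$ and $F=(F_0,\dots,F_m):=(f,g)$. We write $e_i$ for the unit vectors and $\mathbf 1$ for a vector of ones. Vector inequalities, strict or not, hold in every coordinate. The letter $C$ denotes positive constants depending only on $m$. Let

$$K:=F(R^n)-R^d_+,\qquad Y:=K\cap[0,1]^d,\qquad w(b):=\sup\{y_0\mid (y_0,b)\in K\}.$$

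Every program is assumed to satisfy

(A): there is a compact $X\subset R^n$ with $F(X)\subset[0,1]^d$ and $K=F(X)-R^d_+$.

The interval $[0,1]$ is a normalization. If the original values lie in $[1,\rho]$, we take logarithms to the base $\rho$. Relative errors then become absolute errors, and the distortion defined below changes by a factor of at most $\rho$. Scarf's transformation becomes, after rescaling $q$,

$$S_q(s):=1-e^{-qs}.$$

**Definition (transformation).** A transformation is a list $T=(T_0,\dots,T_m)$ of continuous strictly increasing functions on $[0,1]$. The distortion of $T_i$ is the supremum of its difference quotients divided by their infimum. The distortion $\kappa(T)$ is the largest of these $d$ numbers.

**Definition (mean).** A point $c\in[0,1]^d$ is a $T$-mean if $(T_i(c_i))_i$ is a convex combination of points $(T_i(y_i))_i$ with $y\in Y$ (compare [7], Chapter III).

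For $b\in[0,1]^m$, let $w_T(b)$ be the maximum of $c_0$ over the $T$-means with $(c_1,\dots,c_m)\ge b$, or $-\infty$ if there is none. By the minimax theorem, with $T_0(-\infty):=-\infty$,

$$T_0(w_T(b))=\inf_{u\ge0}\max_{x\in X}\Big\{T_0(f(x))+\sum_1^m u_i\big(T_i(g_i(x))-T_i(b_i)\big)\Big\}.$$

Thus $w_T$ is the transformed dual value of [3], read in the original units.

**Definition (serving).** $T$ $\varepsilon$-serves $b$ if $w_T(b)\le w(b-\varepsilon\mathbf 1)+\varepsilon$.

This is weaker than $w_T(b)\le w(b)+\varepsilon$. Hence our lower bounds also apply to the ordinary duality gap and to exact duality. We use three quantities.

- $p(\varepsilon,\kappa)$ is the least number of transformations of distortion at most $\kappa$ such that each $b\in[0,1]^m$ is $\varepsilon$-served by one of them.
- $\gamma(T)$ is the least $\varepsilon$ for which $T$ $\varepsilon$-serves every $b$. Equivalently, it is the least $\varepsilon$ such that $c-\varepsilon\mathbf 1\in K$ for every $T$-mean $c$.
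- $\gamma(\kappa):=\inf\{\gamma(T)\mid\kappa(T)\le\kappa\}$.

Suppose $T_i=1-e^{-q\psi}$ for all $i$, with $\psi$ increasing, and let $c$ be a $T$-mean. Each $e^{-q(\psi(y_i)-\psi(c_i))}$ has average one over the points forming $c$. So for any weights $\omega_i\ge0$ there is $y\in Y$ with

$$\sum_i\omega_i\,e^{-q(\psi(y_i)-\psi(c_i))}\le\sum_i\omega_i.\tag{2.1}$$

Taking $\psi(s)=s$ and $\omega_i=1$ gives $\gamma(S_q)\le(\log d)/q$, the familiar bound for $q$-norms (compare [8]). Since $\kappa(S_q)=e^q$,

$$\gamma(\kappa)\log\kappa\le\log(m+1).\tag{2.2}$$

## 3. Construction of Programs

All the quantities above depend only on $K$. The next two lemmas allow us to describe an example by giving this set.

**Lemma 3.1.** *Let $o\in[0,1]^d$. Let $\Pi_1,\Pi_2,\dots\subset[0,1]^d$ be convex polytopes with a bounded number of vertices. Suppose they are finite in number, or that $\max_{y\in\Pi_l}\|y-o\|=O(\theta^l)$ for some $\theta<1$. Then some $C^\infty$ program has $K=(\{o\}\cup\bigcup_l\Pi_l)-R^d_+$.*

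**proof.** List the vertices of $\Pi_l$, with repetitions, as $y^{l1},\dots,y^{ln}$. Let $o^l$ be the coordinatewise minimum of these points and $o$. Fix smooth compactly supported $\chi_1,\chi_2:R^n\to[0,1]$ such that $\chi_2=1$ on the unit sphere, $\chi_2=0$ near the origin, and $\chi_1=1$ on the support of $\chi_2$. Put

$$G_l(x):=\chi_1(x)(o^l-o)+\chi_2(x)\Big(\sum_\nu\frac{x_\nu^2}{\|x\|_2^2}\,y^{l\nu}-o^l\Big).$$

The image of $o+G_l$ contains $\Pi_l$ and lies in $[0,1]^d$. Each of its points is below $o$ or below a point of $\Pi_l$.

Rescale the arguments of the $G_l$ so that their supports lie in disjoint balls of radius $l^{-2}$ within a bounded set. Then $F:=o+\sum_l G_l$ converges in every $C^k$ norm. It is constant outside a compact set, so (A) holds. QED

The second lemma uses the nested cubes of Whitney [16].

**Lemma 3.2.** *For every nonempty compact $Z\subset[0,1]^d$ and every finite $k$, some $C^k$ program has $K=Z-R^d_+$.*

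**proof.** Let $D:=4^{k+1}$. For $j\ge1$, round the points of $Z$ down to multiples of $D^{-j}$. These roundings form level $j$ of a tree with root $0$, in which a vertex has at most $(D+1)^d$ children. Choose $n$ with $2^n\ge(D+1)^d$.

Assign to each vertex $\nu$ of level $j$ a cube $Q_\nu\subset R^n$ of side $4^{-j}$. We can do so in such a way that the doubled cubes of its children lie in $Q_\nu$ and have disjoint interiors. Let $\chi_\nu$ be a rescaling of a fixed smooth cutoff, equal to one on $Q_\nu$ and supported inside the doubled cube. Put

$$F:=\sum_{\nu\ne\text{root}}(\nu-\text{parent of }\nu)\,\chi_\nu .$$

The terms of level $j$ have disjoint supports and $C^k$ norm $O(D^{-j}4^{jk})=O(4^{-j})$. Hence $F\in C^k$.

Every value of $F$ lies on a segment from a vertex to a child, or is the limit along a branch. In the first case it is below a point of $Z$, and in the second it belongs to $Z$. Every point of $Z$ is such a limit. QED

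## 4. A Family of Transformations

In this section $m-1$ constraints are fixed on a grid by exact penalties, in the manner of the $\varepsilon$-constraint method [6]. The remaining tradeoff is then straightened.

**Theorem 4.1.** *Let $m\ge1$, $0<\varepsilon\le1$ and $\kappa\ge4d^2\varepsilon^{-3}$. Every program satisfies $p(\varepsilon,\kappa)\le(3/\varepsilon)^{m-1}$.*

**proof.** Put $\eta:=\varepsilon/d$. For each list $\beta=(\beta_2,\dots,\beta_m)$ of multiples of $\varepsilon/2$ in $[0,1]$, let

$$Y_\beta:=\{y\in Y\mid y_i\ge\beta_i-\varepsilon/2\text{ for }i\ge2\},$$

$$v(s):=\max_{y\in Y_\beta}\big[y_0+\min\{\eta(y_1-s),\,(y_1-s)/\eta\}\big].$$

If $Y_\beta$ is empty, put $v(s):=-s$. The slopes of $v$ lie in $[-1/\eta,-\eta]$, and $v\ge-1/\eta$ on $[0,1]$. Define

$$T_0(s):=s,\qquad T_1:=-v,\qquad T_i(s):=\min\Big\{\eta(s-\beta_i),\ \frac{4(s-\beta_i)}{\eta\varepsilon}\Big\}\quad(i\ge2).$$

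There are at most $(3/\varepsilon)^{m-1}$ such transformations, each of distortion at most $4d^2\varepsilon^{-3}$.

If $y\in Y_\beta$, then $T_0(y_0)+T_1(y_1)\le0$. If $y\in Y\setminus Y_\beta$, this sum is at most $2/\eta$, while $T_i(y_i)<-2/\eta$ for some $i\ge2$. In both cases $\sum_iT_i(y_i)\le(m-1)\eta$.

Given $b$, choose $\beta$ with $\beta_i\le b_i<\beta_i+\varepsilon/2$. Let $c$ be a $T$-mean with $(c_1,\dots,c_m)\ge b$. Then $T_i(c_i)\ge0$ for $i\ge2$. Hence $Y_\beta$ is nonempty, since otherwise $\sum_{i\ge2}T_i(y_i)<0$ throughout $Y$. It also follows that $c_0\le v(c_1)+(m-1)\eta$.

The point $y\in Y_\beta$ attaining $v(c_1)$ therefore satisfies $y_0\ge c_0-m\eta$ and $y_1\ge c_1-2\eta$. It also satisfies $y_i\ge b_i-\varepsilon$ for $i\ge2$. Thus $c_0\le w(b-\varepsilon\mathbf 1)+\varepsilon$. QED

## 5. Lower Bound Theorem for Families

In this section we show that the exponent $m-1$ cannot be lowered.

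**Theorem 5.1 (Number of Transformations).** *For each $m\ge2$ there is a $C^\infty$ program such that, for all $0<\varepsilon\le1/16$ and $\kappa\ge1$,*

$$p(\varepsilon,\kappa)\ \ge\ \varepsilon^{-(m-1)}\exp\Big(-C\sqrt{\log(1/\varepsilon)\,\log\log(\kappa/\varepsilon)}\Big).$$

*In particular, for this program $p(\varepsilon,\kappa)=\varepsilon^{-(m-1)+o(1)}$ as $\varepsilon\to0$, whenever $4d^2\varepsilon^{-3}\le\kappa\le\exp(\varepsilon^{-o(1)})$.*

The program is assembled from blocks, each a union of two polytopes. For $A\ge4$ put

$$B:=2m^2A^2,\qquad u:=(1,\dots,1),\qquad v:=(1,B,\dots,B^m),$$

$$K_A:=\{y\in[-1,1]^d\mid u\cdot y\le0\ \text{ or }\ v\cdot y\le0\}.$$

The *ridge* is the subspace $u\cdot y=v\cdot y=0$, of dimension $m-1$. We will attach a short code to each ridge point served by a given transformation, and show that distant points have different codes. This requires three lemmas.

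**Lemma 5.2.** *If $h\ne0$ lies in the ridge, there are indices $i\ne j$ with*

$$|h_j|\le\frac{|h_i|}{2A^2},\qquad B^i|h_i|\le\frac{B^j|h_j|}{2A^2},\qquad |h_j|\ge\frac{\|h\|_\infty}{mB^m}.$$

**proof.** Let $U:=\|h\|_\infty$ and $V:=\max_lB^l|h_l|$. Since $u\cdot h=0$, there are two indices $i<i'$ at which $|h_l|\ge U/m$. Since $v\cdot h=0$, there are two indices $j'<j$ at which $B^l|h_l|\ge V/m$. Then

$$B^j|h_j|\le V\le mB^{j'}|h_{j'}|\le mB^{j-1}U\le m^2B^{j-1}|h_i|,$$

$$B^i|h_i|\le B^iU\le mB^{i'-1}|h_{i'}|\le mV/B\le m^2B^{j-1}|h_j|.$$

Since $m^2/B=1/(2A^2)$, these are the first two assertions. The third follows from $V\ge U$. Together they force $i\ne j$. QED

Now let the $T_l$ be increasing functions on $[-1,1]$ of distortion at most $\kappa$. For $0<r\le1/(2A)$, call $s\in[-\frac12,\frac12]$ *$r$-steep* for $T_l$ if

$$T_l(s+Ar)-T_l(s)<T_l(s)-T_l(s-r).$$

**Lemma 5.3.** *The $r$-steep points of $T_l$ can be colored with $L:=\lceil2\log_2(A\kappa)\rceil+4$ colors so that any two at a distance in $[r,Ar]$ have different colors.*

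**proof.** Let $s_1<\dots<s_N$ be $r$-steep points, $N\ge2$, with gaps at least $r$ and $s_N-s_1\le Ar$. Put $D_\nu:=T_l(s_N)-T_l(s_\nu)$. Then

$$D_{\nu-1}-D_\nu\ge T_l(s_\nu)-T_l(s_\nu-r)>T_l(s_\nu+Ar)-T_l(s_\nu)\ge D_\nu .$$

Hence

$$2^{N-2}\le D_1/D_{N-1}\le A\kappa.\tag{5.4}$$

Cut the line into half-open intervals of length $r$. Number consecutively those which contain an $r$-steep point, and color each such point by the number of its interval modulo $L$.

Suppose two points at a distance in $[r,Ar]$ have the same color. Then the segment between them contains steep points from at least $L+1$ intervals. Taking every second interval gives $N\ge(L+1)/2$ points as above, contrary to (5.4). QED

In the next lemma, means are formed from points of $K_A$.

**Lemma 5.5.** *Let $0<\delta\le1/8$. Let $Z$ be a set of ridge points in $[-\frac1{4A},\frac1{4A}]^d$ whose mutual distances in the maximum norm are at least $B^{2m+1}\delta$. Suppose that for no $z\in Z$ is there a $T$-mean $c\ge z+2\delta\mathbf 1$. Then*

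$$|Z|\le(L+1)^{d\log(1/\delta)/\log A}.$$

**proof.** Let $z\in Z$ and $a:=z+2\delta\mathbf 1$. For each index $l$ and each integer power $r$ of $A$ in $[\delta,1/(2A)]$, record the color of $a_l$ if it is $r$-steep for $T_l$, and a blank otherwise. This list is the code of $z$. It suffices to show that distinct points have distinct codes.

Let $z'\in Z$ and $h:=z'-z\ne0$, and take $i,j$ from Lemma 5.2. For $l=i,j$, let $r_l$ be the power of $A$ with $r_l\le|h_l|<Ar_l$. Then

$$\frac1{2A}\ge r_i\ge r_j>\frac{B^{m+1}\delta}{mA}\ge4dB^m\delta .$$

So both scales occur in the code. By Lemma 5.2,

$$Ar_j\le r_i/2,\qquad AB^ir_i\le B^jr_j/2.$$

Also $u\cdot a=2d\delta\le r_i/2$ and $v\cdot a\le2dB^m\delta\le r_j/2$. Consider the two points of $[-1,1]^d$

$$y:=a-r_ie_i+Ar_je_j,\qquad y':=a+Ar_ie_i-r_je_j.$$

The preceding inequalities give $u\cdot y\le0$ and $v\cdot y'\le0$. So both points belong to $K_A$.

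If $a_i$ were not $r_i$-steep and $a_j$ were not $r_j$-steep, the $T$-mean of $y$ and $y'$ with equal weights would be at least $a$. This is excluded. Hence $a_l$ is $r_l$-steep for some $l\in\{i,j\}$.

The corresponding coordinate for $z'$ is $a_l+h_l$, at a distance in $[r_l,Ar_l]$ from $a_l$. By Lemma 5.3 it receives a blank or another color. QED

**proof of Theorem 5.1.** Let $o:=\frac12\mathbf 1$. For $A=4,8,16,\dots$, place a copy of $K_A$ in a cube $Q_A$, the image of $[-1,1]^d$ under

$$y\mapsto o+\frac{e_0-e_1}{A}+\frac y{8A}.$$

Lemma 3.1, applied to the polytopes of all these copies, gives a $C^\infty$ program.

The point $o$ and the cubes $Q_{A'}$ with $A'>A$ lie strictly below $Q_A$ in coordinate $0$. The cubes with $A'<A$ lie strictly below it in coordinate $1$. Therefore $K\cap Q_A$ is exactly the copy of $K_A$.

Fix $A$ and use the coordinates of $K_A$ in $Q_A$. This does not increase distortions, and the error $\varepsilon$ becomes $\delta:=8A\varepsilon$. Suppose first that $\delta\le1/8$.

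For a ridge point $z\in[-\frac1{4A},\frac1{4A}]^d$, put $b(z):=(z_1,\dots,z_m)+2\delta\mathbf 1$. The point $(z_0,b(z)-\delta\mathbf 1)$ has positive scalar product with both $u$ and $v$, so it is not in $K$. If $T$ serves $b(z)$, it follows that $w_T(b(z))<z_0+\delta$. Hence no $T$-mean is at least $z+2\delta\mathbf 1$.

Take a maximal set of such ridge points with mutual distances at least $B^{2m+1}\delta$. By comparison of $(m-1)$-dimensional volumes it has at least $(4\sqrt d\,AB^{2m+1}\delta)^{-(m-1)}$ elements. Lemma 5.5 bounds the number served by one transformation. With $\ell:=\log(1/\varepsilon)$, we obtain

$$p(\varepsilon,\kappa)\ge(CA^{4m+4}\varepsilon)^{-(m-1)}(L+1)^{-d\ell/\log A}.\tag{5.6}$$

For $\delta>1/8$ this holds trivially once $C\ge64$.

Let $\mu:=\log\log(\kappa/\varepsilon)\ge1$. If $\mu\ge\ell$, the theorem is trivial with $C\ge m-1$. Otherwise choose $A$ with $\sqrt{\ell\mu}\le\log A\le2\sqrt{\ell\mu}$. Then $L+1\le C\log(\kappa/\varepsilon)$, and (5.6) gives

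$$\log p(\varepsilon,\kappa)\ge(m-1)\ell-C\sqrt{\ell\mu}.$$

The last assertion follows from this and Theorem 4.1. QED

The theorem does not rest on exceptional right-hand sides. If $T$ $\varepsilon$-serves $b$, it $2\varepsilon$-serves every $b'$ between $b$ and $b+\varepsilon\mathbf 1$. So the lower bound persists, with another constant, if any null set of right-hand sides is discarded.

**Remark 5.7.** For $m\ge2$, the $C^\infty$ program with $Y=\{y\in[0,1]^d\mid\min(y_0,y_1)+y_2\le1\}$, which exists by Lemma 3.1, satisfies

$$p(\varepsilon,\kappa)\ge\frac1{C\varepsilon\log(\kappa/\varepsilon)}\qquad(0<\varepsilon\le1/16,\ \kappa\ge1).$$

Indeed, for each multiple $s$ of $4\varepsilon$ in $[\frac14,\frac34]$, let $a:=(s,s,1-s,\frac12,\dots,\frac12)+2\varepsilon\mathbf 1$. If $T$ serves $(a_1,\dots,a_m)$, then as above no $T$-mean is at least $a$.

Replacing $(a_0,a_1)$ by $(a_0-4\varepsilon,1)$ or by $(1,a_1-4\varepsilon)$ gives two points of $Y$. Hence $T_i(1)-T_i(a_i)<T_i(a_i)-T_i(a_i-4\varepsilon)$ for $i=0$ or $i=1$. By the doubling argument for (5.4), each alternative holds for at most $2+\log_2(\kappa/\varepsilon)$ values of $s$.

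For $m=2$ and polynomial distortion, this matches Theorem 4.1 within a logarithmic factor.

## 6. An Inequality for Corners

We now turn to a single transformation. The following lemma produces both sharp constants. It does not assume that $T$ is concave or differentiable.

**Lemma 6.1.** *Let $J$ be a set of $r\ge2$ indices. Let $\mathcal A\subset R^J$ consist of $N$ points, each coordinate running exactly once through an arithmetic progression of step $\sigma$. Let $\varepsilon$ be a positive multiple of $\sigma$, let $M\ge2$ be an integer, and suppose $0\le a_i\le1-M\varepsilon$ on $\mathcal A$. Assume that for no $a\in\mathcal A$ is there a probability vector $\theta$ on $J$ with*

$$\theta_iT_i(a_i)+(1-\theta_i)T_i(a_i+M\varepsilon)>T_i(a_i+\varepsilon)\qquad\text{for all }i\in J.\tag{6.2}$$

*Then $\log\kappa(T)\ge(N\sigma/\varepsilon)\log(1/t)$, where $t>0$ solves $(r-1)(t+\dots+t^{M-1})=1$. As $M\to\infty$, $t\to1/r$.*

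**proof.** Fix $a$ and put

$$\rho_i:=\frac{T_i(a_i+M\varepsilon)-T_i(a_i+\varepsilon)}{T_i(a_i+M\varepsilon)-T_i(a_i)}\in(0,1).$$

Inequality (6.2) says that $\theta_i<\rho_i$ for all $i$. So the assumption gives $\sum\rho_i\le1$. By the inequality of the means,

$$1-\rho_i\ge(r-1)\prod_{j\ne i}\rho_j^{1/(r-1)},\qquad\text{whence}\qquad\prod_i\frac{\rho_i}{1-\rho_i}\le(r-1)^{-r}.$$

Let $\Delta_i(s):=T_i(s+\varepsilon)-T_i(s)$. For $1\le j<M$ put $\omega_j:=(r-1)t^j$, and let $\mu:=\sum j\omega_j$. The $\omega_j$ sum to one, so by concavity of the logarithm

$$\log\frac{\rho_i}{1-\rho_i}=\log\sum_j\frac{\Delta_i(a_i+j\varepsilon)}{\Delta_i(a_i)}\ge\mu\log\frac1t-\log(r-1)-\sum_j\omega_j\log\frac{\Delta_i(a_i)}{\Delta_i(a_i+j\varepsilon)}.$$

Summing over $i$ and $a$ yields

$$Nr\mu\log\frac1t\le\sum_{i,j}\omega_j\sum_{a\in\mathcal A}\log\frac{\Delta_i(a_i)}{\Delta_i(a_i+j\varepsilon)}.$$

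The inner sum telescopes. It leaves at most $j\varepsilon/\sigma$ logarithms of ratios, each ratio being at most $\kappa(T)$. So the right side is at most $r\mu(\varepsilon/\sigma)\log\kappa(T)$. Finally, the limit of $t$ solves $(r-1)t/(1-t)=1$. QED

## 7. Programs of Finite Smoothness

In this section we show that (2.2) is attained in the limit by a single program.

**Theorem 7.1 (Optimality of Scarf's Transformation).** *For every $m\ge2$ and every finite $k\ge2$ there is a $C^k$ program, in sufficiently many variables, with*

$$\lim_{\kappa\to\infty}\gamma(\kappa)\log\kappa=\log(m+1).$$

We need corners at all scales which use every level of every coordinate equally often and do not obstruct one another.

**Lemma 7.2.** *Let $d\ge3$ and $W_\ell:=3^{-4\ell-3}$. There are disjoint sets $\mathcal A_\ell\subset[0,1-W_\ell]^d$, $\ell\ge1$, with the following properties.*

*(a) On $\mathcal A_\ell$ each coordinate runs exactly once through a progression of $N_\ell:=3^{5\ell+1}$ terms and step $\sigma_\ell:=(1-W_\ell)/N_\ell$.*

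*(b) If $a\in\mathcal A_\ell$ and $a'\ne a$ belongs to any of the sets, then $a_i'\ge a_i+W_\ell$ for some $i$.*

**proof.** A *word* is an infinite sequence of permutations $\pi_\nu$ of the vector $(0,1,2)$. Its value is $\alpha:=\sum_{\nu\ge1}3^{-\nu}\pi_\nu\in[0,1]^3$, whose coordinates sum to $3/2$.

Suppose two words differ at some position not exceeding $P$, and both have an even permutation at position $P$. We claim that

$$\max_i(\alpha_i'-\alpha_i)\ge3^{-P}/2.\tag{7.3}$$

The integer vector $\sum_{\nu\le P}3^{P-\nu}(\pi_\nu'-\pi_\nu)$ is nonzero and has sum zero. Its coordinates are congruent modulo 3, because the even permutations are the cyclic shifts. So its maximum norm is at least 2. The later positions change each coordinate of $\alpha'-\alpha$ by at most $3^{-P}$. Thus $\|\alpha'-\alpha\|_\infty\ge3^{-P}$, and the zero sum gives (7.3).

Family $\ell$ consists of the words satisfying these rules.

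- Positions $1,\dots,2\ell+1$ are even, except position $2\ell$, which is odd.
- Positions $4\ell+2,\dots,5\ell+1$ are even. We call them the final block.
- The parities at positions $2\ell+2,\dots,4\ell+1$ are a fixed injective function of the final block. This is possible since $3^\ell\le2^{2\ell}$.
- All positions after $5\ell+1$ equal $(0,1,2)$.

A permutation is determined by its parity and any one entry. Hence the first $5\ell+1$ ternary digits of any one coordinate may be prescribed freely, and they determine the word: first the final block, then the rest. Let $\mathcal A_\ell$ consist of the points $(1-W_\ell)(\alpha_0,\alpha_1,\alpha_2,\dots,\alpha_2)$ from family $\ell$. This proves (a).

Two words of family $\ell$ differ before position $4\ell+2$, by injectivity. Then (7.3) with $P=4\ell+2$ gives a difference of at least $\frac32W_\ell(1-W_\ell)\ge W_\ell$ between the corresponding points.

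For words of two different families, let $\ell_0$ be the smaller index. They differ at position $2\ell_0$, and (7.3) with $P=2\ell_0+1$ gives a difference of at least $2W_{\ell_0}$. The scaling reduces it by at most $W_{\ell_0}$. This proves (b) and disjointness. QED

**proof of Theorem 7.1.** Let $Z$ be the closure of the set of points $a+W_\ell(\mathbf 1-e_i)$, where $a\in\mathcal A_\ell$, $\ell\ge1$ and $0\le i\le m$. Take the program given by Lemma 3.2. By Lemma 7.2(b), no point of $K$ is strictly greater than a point of any $\mathcal A_\ell$.

Let $\gamma(T)\le\gamma$, where $\gamma$ is small. Let $\ell$ be the integer nearest to $\frac29\log_3(1/\gamma)$. As $\gamma\to0$ we have $\sigma_\ell/\gamma\to0$ and $W_\ell/\gamma\to\infty$. Let $\varepsilon$ be the least multiple of $\sigma_\ell$ with $\varepsilon\ge\gamma$, and put $M:=\lfloor W_\ell/\varepsilon\rfloor$.

Suppose (6.2) held for some $a\in\mathcal A_\ell$, with $J=\{0,\dots,m\}$. The $T$-mean $c$ of the points $a+W_\ell(\mathbf 1-e_i)$ with weights $\theta_i$ would satisfy $c>a+\varepsilon\mathbf 1$. Then $c-\gamma\mathbf 1\in K$ would be strictly greater than $a$, which is impossible.

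Lemma 6.1 therefore gives $\gamma\log\kappa(T)\ge\log(m+1)-o(1)$ as $\gamma\to0$, uniformly in $T$. Together with (2.2) this proves the theorem. QED

## 8. Smooth Programs

In this last section we show that smoothness lowers the constant. Scarf's transformation does not benefit from it. If $K$ is generated by the $d$ points $a+W(\mathbf 1-e_i)$, as Lemma 3.1 permits, equal weights show that $q\gamma(S_q)\to\log(m+1)$. In a smooth program, however, such corners occupy a null set of levels, and extra curvature can be placed there at little cost.

**Theorem 8.1 (Sharp Constant for Smooth Programs).**

*(a) If $F\in C^k$ with $k\ge d(n+d)$, then $\limsup_{\kappa\to\infty}\gamma(\kappa)\log\kappa\le\log m$.*

*(b) For each $m\ge2$ and $\eta>0$ there is a $C^\infty$ program with $\liminf_{\kappa\to\infty}\gamma(\kappa)\log\kappa\ge\log m-\eta$.*

We do not claim that the order of smoothness in (a) is minimal. For the proof, define

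$$\phi(z):=\min_{x\in R^n}\max_i\,(z_i-F_i(x)).$$

By (A) the minimum is attained in $X$. The function $\phi$ is Lipschitz, and $\phi(z)\le\varepsilon$ if and only if $z-\varepsilon\mathbf 1\in K$. So $\gamma(T)$ is the maximum of $\phi$ over the $T$-means.

Let $U(z)$ be the set of probability vectors $u$ for which some minimizer $x\in X$ satisfies

$$\sum_iu_i\nabla F_i(x)=0,\qquad u_i\big(z_i-F_i(x)-\phi(z)\big)=0\quad\text{for all }i.$$

The graph of $U$ is closed. We use the standard estimate (compare [4])

$$\limsup_{t\downarrow0}\frac{\phi(z+tv)-\phi(z)}t\le\max_{u\in U(z)}u\cdot v.\tag{8.2}$$

To verify it, take a minimizer $x\in X$ with active set $I$, and use $x+t\xi$ as a trial point. This bounds the left side by $\inf_\xi\max_{i\in I}(v_i-\nabla F_i(x)\cdot\xi)$. Linear programming duality then gives (8.2).

The next lemma applies Sard's theorem to tuples of minimizers, a device used for minimum functions in [1].

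**Lemma 8.3.** *Let $k\ge d(n+d)$. Each coordinate projection of the set $\{z\mid\phi(z)=0,\ U(z)\text{ spans }R^d\}$ is null.*

**proof.** Fix subsets $I_0,\dots,I_m$ of the indices. Consider the tuples $(x^j,u^j)_{j=0}^m$ with $x^j\in R^n$, with $u^j$ supported in $I_j$, and with $u^0,\dots,u^m$ linearly independent. They form an open set in a space of dimension at most $d(n+d)$. On it, the equations

$$u^j\cdot(\zeta-F(x^j))=0\qquad(j=0,\dots,m)$$

define a $C^k$ map $\zeta$ into $R^d$.

For $z$ in the given set, choose independent $u^j\in U(z)$ with minimizers $x^j$, and let $I_j$ be the support of $u^j$. At this tuple $\zeta=z$. Differentiating the equations there gives

$$u^j\cdot d\zeta=u^j\cdot DF(x^j)\,dx^j+du^j\cdot(F(x^j)-z)=0.$$

Thus $d\zeta=0$, and $z_i$ is a critical value of $\zeta_i$.

By Morse's theorem [11], a real $C^k$ function on an open set of dimension at most $k$ has a null set of critical values. There are finitely many choices of the $I_j$. QED

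Away from these points, $\phi$ is nearly constant in some direction. Moving in that direction saves one of the $m+1$ terms in (2.1), as the following lemma shows.

**Lemma 8.4.** *Let $0<\eta<1$ and $\tau\in R^d$ with $\|\tau\|_1=1$. Put $\omega_i:=1-(1-\eta)|\tau_i|$, so that $\sum\omega_i=m+\eta$. If $\zeta\ge0$ and $\sum\omega_i\zeta_i\le1$, there is $t$ with $|t|\le\log(1/\eta)$ and $\zeta_i\le e^{-t\tau_i}$ for all $i$.*

**proof.** If all $\zeta_i\le1$, take $t=0$. Otherwise fix $i$ with $\zeta_i>1$. By the inequality of the means, $\omega_i\ge\eta^{|\tau_i|}$, so $\zeta_i\le\eta^{-|\tau_i|}$. Hence $\tau_i\ne0$, and $\zeta_i=e^{-t\tau_i}$ for some $t$ with $|t|\le\log(1/\eta)$.

For $j\ne i$ let $\theta:=|\tau_j|/(|\tau_i|+|\tau_j|)$. Then $\theta\le1-|\tau_i|\le\omega_i$ and $1-\theta\le1-|\tau_j|\le\omega_j$. So

$$\zeta_i^\theta\zeta_j^{1-\theta}\le\theta\zeta_i+(1-\theta)\zeta_j\le1 .$$

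It follows that $\zeta_j\le\zeta_i^{-|\tau_j|/|\tau_i|}=e^{-|t||\tau_j|}\le e^{-t\tau_j}$. QED

**proof of Theorem 8.1(a).** Fix $0<\eta<1$ and put

$$\Lambda:=\log(m+\eta),\qquad H:=(\log d)/\Lambda>1,\qquad\sigma:=\eta/\log(1/\eta).$$

Let $Z$ be the set of $z\in[0,1]^d$ such that $\phi(z)=0$ and $\max_{u\in U(z)}|u\cdot v|\ge\sigma\|v\|_1$ for every $v$. It is compact. By Lemma 8.3 the union $E$ of its coordinate projections is compact and null. We may therefore choose $\psi\in C^1(R)$ with

$$1\le\psi'\le H,\qquad\psi'=H\text{ near }E,\qquad\psi(1)-\psi(0)\le1+\eta.$$

Let $T^q$ have all components equal to $1-e^{-q\psi}$. Then $\kappa(T^q)\le He^{(1+\eta)q}$. We show that

$$\limsup_{q\to\infty}q\gamma(T^q)\le\Lambda+\eta.\tag{8.5}$$

Take a sequence $q\to\infty$ realizing the upper limit, and $T^q$-means $c=c(q)$ with $\phi(c)=\gamma(T^q)$. We may assume $c\to z$. By (2.1) with unit weights, some $y\in Y$ satisfies

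$$\psi(y_i)\ge\psi(c_i)-(\log d)/q\qquad\text{for all }i.$$

Hence $0\le\phi(c)\le(\log d)/q$, and so $\phi(z)=0$. We distinguish two cases.

(1) $z\in Z$. Here $\psi$ has slope $H$ near each $z_i$. So $y_i\ge c_i-\Lambda/q$ for large $q$, and $\phi(c)\le\Lambda/q$.

(2) $z\notin Z$. There is $v\ne0$ with $|u\cdot v|<\sigma\|v\|_1$ for all $u\in U(z)$. Since the graph of $U$ is closed, the same holds at all points near $z$. Scale $v$ so that $\tau_i:=\psi'(z_i)v_i$ satisfies $\|\tau\|_1=1$. Then $\|v\|_1\le1$.

Apply (2.1) with the weights of Lemma 8.4, and apply that lemma to $\zeta_i:=e^{-\Lambda-q(\psi(y_i)-\psi(c_i))}$. We obtain $y\in Y$ and $|t|\le\log(1/\eta)$ with

$$\psi(y_i)\ge\psi(c_i)+(t\tau_i-\Lambda)/q\qquad\text{for all }i.$$

Since $\psi\in C^1$ and $\psi'\ge1$, this gives $y_i\ge c_i+(tv_i-\Lambda)/q-o(1/q)$. Thus $\phi(c+tv/q)\le(\Lambda+o(1))/q$. Integrating (8.2) along the segment from $c+tv/q$ to $c$ gives

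$$\phi(c)\le\phi(c+tv/q)+\sigma|t|/q\le(\Lambda+\eta+o(1))/q.$$

This proves (8.5). Taking $q=\log(\kappa/H)/(1+\eta)$, we find

$$\limsup_{\kappa\to\infty}\gamma(\kappa)\log\kappa\le(1+\eta)(\Lambda+\eta).$$

Now let $\eta\to0$. QED

**proof of Theorem 8.1(b).** Fix an integer $G\ge2$ and put $h:=1/(G+1)$. For $0\le\nu<G$ let

$$\alpha^\nu:=h\,(\nu,\ G-1-\nu,\ \nu,\dots,\nu)\in R^m,$$

with coordinates indexed by $J=\{1,\dots,m\}$. By Lemma 3.1, with $o=0$, there is a $C^\infty$ program whose set $K$ is generated by the $mG$ segments

$$y(\nu,i,s):=\big(1-s,\ \alpha^\nu+sh\mathbf 1+h(\mathbf 1-e_i)\big),\qquad i\in J,\quad0\le s\le1.$$

Let $\gamma(T)\le\gamma$, where $\gamma$ is small. Put $M:=\lfloor h/((1+h)\gamma)\rfloor$ and $\varepsilon:=h/M\ge(1+h)\gamma$. Let $\mathcal A$ consist of the $GM$ points $\alpha^\nu+j\varepsilon\mathbf 1$ with $0\le j<M$. Each coordinate runs once through $0,\varepsilon,\dots,(GM-1)\varepsilon$.

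Suppose (6.2) held at $a=\alpha^\nu+sh\mathbf 1$, where $s=j/M$. The points $y(\nu,i,s)$, $i\in J$, would have a $T$-mean $c$ with $c_0=1-s$ and $c_i>a_i+\varepsilon$ for $i\in J$. Some $y(\nu',i',s')$ is at least $c-\gamma\mathbf 1$. Coordinate $0$ gives $s'\le s+\gamma$. The other coordinates then give

$$\alpha^{\nu'}+h(\mathbf 1-e_{i'})>\alpha^\nu+(\varepsilon-(1+h)\gamma)\mathbf 1\ge\alpha^\nu .$$

This fails in coordinate $1$ if $\nu'<\nu$, in coordinate $2$ if $\nu'>\nu$, and in coordinate $i'$ if $\nu'=\nu$.

Hence Lemma 6.1 applies with $r=m$ and $\sigma=\varepsilon$. As $\gamma\to0$ it gives, uniformly in $T$,

$$\gamma\log\kappa(T)\ge\gamma GM(\log m-o(1))=\frac G{G+2}\log m-o(1).$$

It remains to take $G$ large. QED
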